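# A short proof of asymptotic normality in spatial function-on-function quantile regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives an elementary proof of the central limit theorem of Fidan, Beyaztas and Bandyopadhyay (2026) for two-stage penalized spatial function-on-function quantile regression. The proof has three parts. First, a mean and variance calculation linearizes the quantile score at one fixed point. Second, an inequality for a Euclidean ball shows that this suffices to place the estimator next to an explicit least-squares solution. Third, the comparison is applied once to each stage. Neither empirical-process theory nor the convexity lemma is used, and consistency and smoothing need no separate arguments. The smoothing constant may be $o(n^{-1/4})$ instead of $o(n^{-1/2})$.

*Keywords:* Generated regressors; Monotone score; Quantile regression; Smoothing; Two-stage estimation.

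## 1 Introduction

Pollution curves recorded at neighboring stations move together, and their upper quantiles often matter more than their means. For such data, Fidan, Beyaztas and Bandyopadhyay (2026), henceforth FBB, proposed a quantile regression of each response curve on a predictor curve and on a spatial average of the other responses. The spatial average is endogenous, so it is replaced by its fit from a preliminary quantile regression on instruments. Their main result, Theorem 3.1, states that the resulting spline coefficients are $\sqrt n$-asymptotically normal. The difficulty is that a nonsmooth score must be controlled at a point that depends on both stages and is not known in advance to be near the target.

The estimator descends from the two-stage methods of Amemiya (1982), Powell (1983) and Kim and Muller (2004), and FBB follow the last of these. They obtain stochastic equicontinuity from entropy results of Andrews (1994) and localize the estimator with a lemma of Koenker and Zhao (1996). They import the first-stage expansions, and they compare the smoothed and unsmoothed estimators in a further lemma.

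The simplest established method for such problems is the convexity method of Pollard (1991) and Hjort and Pollard (1993). It expands the criterion pointwise, uses the convexity lemma to make the expansion uniform on compact sets, and uses a second lemma to pass to minimizers. Recent uses include Brunel (2025) for constrained estimation, and Arellano, Higgins and Weidner (2026) and Chiang, Galvao, Wei and Wu (2026) for panel quantile regression. For generated regressors, Bhattacharya (2020) combines convexity with maximal inequalities. Both traditions first prove a uniform approximation and then locate the estimator.

This paper makes three contributions. (i) Those two steps are replaced by a single lemma, Lemma S2.1, whose whole proof consists of completing a square, the Cauchy–Schwarz inequality and a finite union bound. (ii) One proposition then covers both stages, the generated design, the penalty and the smoothed loss. The only outside tools are the classical limit theorems and the first-order condition for a convex minimum. (iii) The same calculation permits more smoothing and data-dependent penalties.

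The ingredients have antecedents. Locating an estimator through monotonicity of its score goes back to Huber (1964) in one dimension and to Jurečková (1977) in regression; see also Ritov (1987) on monotone random fields. The half-sum and half-difference in Lemma S2.1 are the coordinates introduced by Minty (1962) for monotone operators. Treating a smoothed check loss as a convolution, with second-order bias, follows Fernandes, Guerre and Horta (2021). What is offered here is the direct comparison with least squares in these coordinates.

Section 2 recalls the model. Section 3 defines the estimator and states the theorem, and Section 4 concludes. The supplementary material discusses the meaning of two of FBB's hypotheses (Section S1) and gives the complete proof (Section S2).

## 2 Model and notation

At locations $i=1,\dots,n$ we observe curves $\mathcal Y_i$ and $\mathcal X_i$ on $[0,1]$. A known weight matrix $W=(w_{ij})$ with zero diagonal defines the spatial lag $\widetilde{\mathcal Y}_i=\sum_jw_{ij}\mathcal Y_j$. For a fixed $\tau\in(0,1)$, the structural equation is

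$$
\mathcal Y_i(t)=\beta_{0,\tau}(t)+\int_0^1\mathcal X_i(s)\beta_\tau(t,s)\,ds+\int_0^1\widetilde{\mathcal Y}_i(u)\rho_\tau(t,u)\,du+e_{i,\tau}(t),
$$

where the error has $\tau$-quantile zero given instruments built from $\mathcal X,W\mathcal X,\dots,W^{H-1}\mathcal X$.

Write $\varphi_\tau(u)=\tau-\mathbf 1(u<0)$. The check loss and its smoothed version are

$$
\ell_0(u)=u\varphi_\tau(u),\qquad \ell_\alpha(u)=\tau u+\alpha\log(1+e^{-u/\alpha}),\quad\alpha>0.
$$

Both are convex, and $\ell_\alpha\ge\ell_0$. We put $\ell_0'=\varphi_\tau$, which is a subgradient of $\ell_0$ at every point. All vector norms are Euclidean.

## 3 Parameter estimation

### 3.1 Tensor-product spline representation

Fix B-spline bases $\phi$ and $\psi$ of dimensions $K_y$ and $K_x$, and a response grid $t_1,\dots,t_R$ with spacings $\Delta_r$. The intercept and the two surfaces are represented by $\phi(t)^\top b_0$, $\phi(t)^\top b\,\psi(s)$ and $\phi(t)^\top\rho\,\phi(u)$. The parameter is $\theta=\operatorname{vec}[b_0,b,\rho]$.

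Let $\gamma_i^{(h)}$ and $\widetilde\phi_i$ be the left Riemann sums for $\int\psi\,(W^h\mathcal X)_i$ and $\int\phi\,\widetilde{\mathcal Y}_i$. Put $\Gamma_i=(1,\gamma_i^{(0)\top},\dots,\gamma_i^{(H-1)\top})^\top$. The instrument rows and structural rows are

$$
\Gamma_{ir}=\Gamma_i\otimes\phi(t_r)\in\mathbb R^D,\qquad d_{ir}=(1,\gamma_i^{(0)\top},\widetilde\phi_i^\top)^\top\otimes\phi(t_r).
$$

The target $\theta^0=\theta^0_{\tau,K}$ of FBB solves

$$
\mathbb E\big[\Gamma_{ir}\,\varphi_\tau\{\mathcal Y_i(t_r)-d_{ir}^\top\theta^0\}\big]=0,\qquad r=1,\dots,R. \tag{3.1}
$$

Its surfaces are denoted by $\beta_{\tau,K}$ and $\rho_{\tau,K}$. The penalty matrix is $P_n=\operatorname{blockdiag}(0,\lambda_\beta R_\beta,\lambda_\rho R_\rho)$, where $\lambda_\beta,\lambda_\rho\ge0$ and the roughness matrices $R_\beta,R_\rho$ are fixed and positive semidefinite.

### 3.2 Two-stage estimation and its limit law

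Stage 1 computes

$$
\widehat\Theta\in\arg\min_v\ \frac1n\sum_{i,r}\ell_0\{\widetilde{\mathcal Y}_i(t_r)-\Gamma_{ir}^\top v\}. \tag{3.2}
$$

If $v=\operatorname{vec}\Lambda$, where $\Lambda$ has $K_y$ rows, the fitted lag has score vector $\Phi\Lambda\Gamma_i$ with $\Phi=\sum_{r<R}\Delta_r\phi(t_r)\phi(t_r)^\top$. Substituting this for $\widetilde\phi_i$ turns $d_{ir}$ into $A(v)^\top\Gamma_{ir}$, where

$$
A(v)=[\,I_0,\ \Lambda^\top\Phi\,]\otimes I_{K_y}
$$

and $I_0$ consists of the first $1+K_x$ columns of the identity. Stage 2 therefore computes

$$
\widehat\theta\in\arg\min_\theta\ \frac1n\sum_{i,r}\ell_{\alpha_n}\{\mathcal Y_i(t_r)-\Gamma_{ir}^\top A(\widehat\Theta)\theta\}+\frac12\theta^\top P_n\theta. \tag{3.3}
$$

Any measurable choice of minimizers is allowed.

Only two features of this construction enter the proof: each $\Gamma_{ir}$ is a fixed linear function of $\Gamma_i$, and $A(\cdot)$ is affine. The theorem is proved for every design with these features. Because $A(\cdot)$ is affine, there is a fixed matrix $B$ with

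$$
\{A(v)-A(v')\}\theta^0=B(v-v'). \tag{3.4}
$$

For the design above, $B=I\otimes(\rho^0\Phi)$, where $\rho^0$ is the spatial block of $\theta^0$.

As in FBB, define the reduced-form errors by

$$
\mathcal Y_i(t_r)=\Gamma_{ir}^\top\Xi+\nu_{ir},\qquad \widetilde{\mathcal Y}_i(t_r)=\Gamma_{ir}^\top\Theta+\zeta_{ir}.
$$

**Assumption 1.**

(i) The triples $(\nu_i,\zeta_i,\Gamma_i)$ are i.i.d., and $\mathbb E\|\Gamma_i\|^3<\infty$. Dependence within a triple is unrestricted.

(ii) Given $\Gamma_i$, the errors $\nu_{ir}$ and $\zeta_{ir}$ have densities $f_{\nu,r}(\cdot\mid\Gamma_i)$ and $f_{\zeta,r}(\cdot\mid\Gamma_i)$ that are Lipschitz with a common constant $C$. Also $\mathbb E\{\varphi_\tau(\nu_{ir})\mid\Gamma_i\}=\mathbb E\{\varphi_\tau(\zeta_{ir})\mid\Gamma_i\}=0$.

(iii) For $\xi\in\{\nu,\zeta\}$, the matrix $Q_\xi=\sum_r\mathbb E\{f_{\xi,r}(0\mid\Gamma_i)\Gamma_{ir}\Gamma_{ir}^\top\}$ is positive definite.

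(iv) The matrix $A=A(\Theta)$ has full column rank, and the reduced form of the response is the one implied by the structural equation: $\Xi=A\theta^0$.

(v) $\lambda_\beta\vee\lambda_\rho=o_p(n^{-1/2})$, and the constants $\alpha_n\ge0$ satisfy $\alpha_n=o(n^{-1/4})$.

Conditions (i)–(iv) are Assumptions 4 and 5 of FBB's supplement, in the form in which their proof uses them and with the grid index written out. Section S1 explains the identity in (iv). Condition (v) weakens their Assumption 3.

**Theorem 3.1.** *Under Assumption 1, let*

$$
Z_i=\sum_{r=1}^R\begin{pmatrix}\Gamma_{ir}\varphi_\tau(\nu_{ir})\\ \Gamma_{ir}\varphi_\tau(\zeta_{ir})\end{pmatrix},\qquad J=(A^\top Q_\nu A)^{-1}A^\top\big[\,I,\ -Q_\nu BQ_\zeta^{-1}\big].
$$

*The minimizers in (3.2) and (3.3) exist with probability tending to one, and*

$$
\sqrt n(\widehat\theta-\theta^0)=J\,n^{-1/2}\sum_{i=1}^nZ_i+o_p(1)\ \xrightarrow{d}\ N(0,\Sigma_{\theta,\tau}),\qquad \Sigma_{\theta,\tau}=J\,\mathbb E(Z_1Z_1^\top)J^\top.
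$$

The first block of $J$ carries the second-stage score. The second block carries the generated-regressor error.

**Corollary 3.1.** *Under Assumption 1, $\sqrt n(\widehat\rho_\tau-\rho_{\tau,K})$ and $\sqrt n(\widehat\beta_\tau-\beta_{\tau,K})$ converge jointly in $C([0,1]^2)$ to the centered finite-rank Gaussian processes*

$$
\{\phi(u)\otimes\phi(t)\}^\top G_\rho\qquad\text{and}\qquad\{\psi(s)\otimes\phi(t)\}^\top G_\beta,
$$

*where $G_\rho$ and $G_\beta$ are the corresponding blocks of $G\sim N(0,\Sigma_{\theta,\tau})$.*

**Remark 3.1.** The choice $\alpha_n=0$ gives the exact check-loss estimator, so the theorem covers both versions considered by FBB. The first-stage linear representation, which FBB list among their assumptions, is proved here. Their conditions on the spatial operator, the smoothness of the true surfaces and the density of the structural error are not needed in the proof.

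## 4 Conclusion

The limit law of the two-stage estimator follows from two facts about the quantile score: it is monotone, and it is asymptotically linear at each fixed point. Together they make each stage asymptotically equivalent to a penalized least-squares problem, whatever the dependence between the generated design and the errors.

Like the theorem of FBB, the result concerns fixed spline dimensions and independent reduced-form blocks. Independence is used only for elementary variance bounds and the classical limit theorems, and plays no part in Lemma S2.1. A theory for a single large connected network would need dependent versions of those inputs and is not claimed here.

---

# Supplementary material

## S1 Identification and sampling in the two-stage formulation

This section concerns the meaning of the hypotheses. Section S2 does not depend on it.

**Independence.** FBB impose Assumption 1(i) on individual locations. For fixed $W$ and $H\ge2$, this can only be an idealization. The vector $\gamma_i^{(1)}=\sum_{j\ne i}w_{ij}\gamma_j^{(0)}$ is a function of the other triples. Exact independence would make it constant, and hence collinear with the intercept.

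For this reason Theorem 3.1 is proved for general i.i.d. blocks and a general affine $A(\cdot)$, which is also the setting in which FBB's proof operates. It then applies directly to networks made of i.i.d. districts of a fixed size. There $i$ labels a district, $\Gamma_i$ collects its instruments, and $r$ runs over its pairs of a location and a grid point.

**The implied reduced form.** FBB call $\Gamma\Xi$ the implied reduced form, and they define $A(\Theta)$ by substituting the first-stage reduced form into the structural equation. The identity $\Xi=A\theta^0$ expresses this as a formula. Their proof uses it when it rewrites the Stage 2 first-order condition in terms of $\nu_{ir}$, since the residual would otherwise contain the further term $\Gamma_{ir}^\top(\Xi-A\theta^0)$.

The identity cannot be replaced by (3.1) alone, because quantiles are not additive. Intercept inconsistency of fitted-value quantile estimators is a known phenomenon; see Kim and Muller (2020). The following scalar example exhibits it for independent pairs of neighbors.

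Let $\tau\ne1/2$, and let $z_\tau$ be the standard normal $\tau$-quantile. For $\{r,r'\}=\{1,2\}$ set

$$
Y_{ir}=X_{ir}+\tfrac12Y_{ir'}+e_{ir},\qquad \Gamma_{ir}=(1,X_{ir},X_{ir'})^\top,\qquad d_{ir}=(1,X_{ir},Y_{ir'})^\top,
$$

where all $X_{ir}\sim N(0,1)$ and $e_{ir}\sim N(-z_\tau,1)$ are independent. Every structural residual is nondegenerate and jointly Gaussian with $X_{i1},X_{i2}$, so (3.1) forces it to be uncorrelated with both. It follows that the unique solution of (3.1) is $(0,1,\tfrac12)^\top$.

Solving the system gives $Y_{ir}=\tfrac43(X_{ir}+e_{ir})+\tfrac23(X_{ir'}+e_{ir'})$. With $q=(2\sqrt5/3-2)z_\tau\neq0$, we obtain

$$
\Xi=(q,\tfrac43,\tfrac23)^\top,\qquad \Theta=(q,\tfrac23,\tfrac43)^\top,\qquad A=[\,I_0,\ \Theta\,].
$$

Conditions (i)–(iii) hold, $A$ is invertible, and $\Xi=A(q/2,1,\tfrac12)^\top$. The proof below never uses (3.1), so under (v) it gives $\widehat\theta\to_p(q/2,1,\tfrac12)^\top$. This is not the solution of (3.1).

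## S2 Theoretical proofs for Theorem 3.1

In the first lemma, $x_n$ will be the rescaled quantile fit and $w_n$ its least-squares counterpart. No bound on $x_n$ is assumed.

**Lemma S2.1.** *Let $x_n$, $w_n$ and $T_n(z)$, $z\in\mathbb R^D$, be random vectors in $\mathbb R^D$. Suppose that $w_n=O_p(1)$ and that $T_n(z)\to_pz$ for each fixed $z$. Suppose also that, on events of probability tending to one, there is a vector $y$ with*

$$
\text{(a)}\quad(x_n-z)^\top\{y-T_n(z)\}\ge0\ \text{ for all }z,\qquad\quad\text{(b)}\quad(x_n-w_n)^\top(y-w_n)\le0.
$$

*Then $x_n-w_n\to_p0$.*

*Proof.* Fix $\varepsilon,M>0$ and a finite, nonrandom $\varepsilon$-net $\mathcal N$ of $\{z:\|z\|\le M+2\varepsilon\}$. Consider an outcome at which (a) and (b) hold, $\|w_n\|\le M$, and $\|x_n-w_n\|\ge4\varepsilon$.

The ball with diameter $[x_n,y]$ has center $m=(x_n+y)/2$ and radius $\kappa=\|x_n-y\|/2$. For every $z$,

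$$
\kappa^2-\|z-m\|^2=(x_n-z)^\top(z-y).
$$

By (b), the ball contains $w_n$, so $\kappa\ge2\varepsilon$. By (a), the right side is at most $(x_n-z)^\top\{z-T_n(z)\}\le(\kappa+\|z-m\|)\,\|T_n(z)-z\|$. Dividing by $\kappa+\|z-m\|$ gives

$$
\|T_n(z)-z\|\ge\kappa-\|z-m\|. \tag{S2.1}
$$

The point $v=w_n+(2\varepsilon/\kappa)(m-w_n)$ satisfies $\|v\|\le M+2\varepsilon$ and $\|v-m\|\le\kappa-2\varepsilon$. At a point $z\in\mathcal N$ within $\varepsilon$ of $v$, (S2.1) gives $\|T_n(z)-z\|\ge\varepsilon$. Hence

$$
\Pr(\|x_n-w_n\|\ge4\varepsilon)\le\Pr(\|w_n\|>M)+\sum_{z\in\mathcal N}\Pr\{\|T_n(z)-z\|\ge\varepsilon\}+o(1).
$$

Let $n\to\infty$ and then $M\to\infty$. ∎

From now on Assumption 1 is in force. Let $\xi$ stand for either $\nu$ or $\zeta$, and abbreviate $f_r=f_{\xi,r}$ and $Q=Q_\xi$. Define

$$
S_n=S_n^\xi=n^{-1/2}\sum_{i,r}\Gamma_{ir}\varphi_\tau(\xi_{ir}),\qquad F_n(z)=S_n^\top z+\sum_{i,r}\ell_{\alpha_n}(\xi_{ir}-n^{-1/2}\Gamma_{ir}^\top z).
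$$

The vector $S_n$ has mean zero and a finite covariance that does not depend on $n$, so $S_n=O_p(1)$. The function $F_n$ is convex, and one of its subgradients at $z$ is

$$
T_n(z)=n^{-1/2}\sum_{i,r}\Gamma_{ir}\big\{\varphi_\tau(\xi_{ir})-\ell'_{\alpha_n}(\xi_{ir}-n^{-1/2}\Gamma_{ir}^\top z)\big\}.
$$

**Lemma S2.2.** *For each fixed $z$, $T_n(z)\to_pQz$.*

*Proof.* Let $L$ be a standard logistic variable independent of the data, and let $\mathbb E_L$ integrate over $L$ alone. Then $\ell_\alpha'(u)=\mathbb E_L\varphi_\tau(u-\alpha L)$ for every $\alpha\ge0$. Consequently,

$$
T_n(z)=n^{-1/2}\sum_{i,r}\Gamma_{ir}\,\mathbb E_LU_{ir},
$$

where

$$
U_{ir}=\mathbf 1(\xi_{ir}<a_{ir})-\mathbf 1(\xi_{ir}<0),\qquad a_{ir}=n^{-1/2}\Gamma_{ir}^\top z+\alpha_nL.
$$

A $C$-Lipschitz density $f$ is bounded by $\sqrt C$, because a triangle of area $f(u)^2/C$ fits under its graph at each $u$. Integrating $f_r$ between $0$ and $a_{ir}$ therefore gives

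$$
\big|\mathbb E(U_{ir}\mid\Gamma_i,L)-f_r(0\mid\Gamma_i)a_{ir}\big|\le Ca_{ir}^2,\qquad \mathbb E(U_{ir}^2\mid\Gamma_i,L)\le\sqrt C\,|a_{ir}|.
$$

Since $\mathbb EL=0$, we have $\sqrt n\sum_r\mathbb E\{\Gamma_{1r}f_r(0\mid\Gamma_1)a_{1r}\}=Qz$. The first bound and the finite third moment now yield

$$
\|\mathbb ET_n(z)-Qz\|\le C\sqrt n\sum_r\mathbb E(\|\Gamma_{1r}\|a_{1r}^2)=O(n^{-1/2}+\sqrt n\,\alpha_n^2)\to0.
$$

The second bound, independence over $i$ and Jensen's inequality yield

$$
\mathbb E\|T_n(z)-\mathbb ET_n(z)\|^2\le\mathbb E\Big\|\sum_r\Gamma_{1r}U_{1r}\Big\|^2\le R\sqrt C\sum_r\mathbb E(\|\Gamma_{1r}\|^2|a_{1r}|)=O(n^{-1/2}+\alpha_n)\to0.
$$

Chebyshev's inequality completes the proof. ∎

**Proposition S2.1.** *Fix vectors $\mu$ and $\vartheta^0$. Let $A_n$ and $P_n$ be random matrices such that*

- *$A_n\to_pA_*$, a fixed matrix of full column rank;*
- *$c_n=\sqrt n(A_n\vartheta^0-\mu)=O_p(1)$;*
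- *$P_n$ is symmetric positive semidefinite, and $\sqrt nP_n\to_p0$.*

*Then, with probability tending to one, the criterion*

$$
\frac1n\sum_{i,r}\ell_{\alpha_n}(\Gamma_{ir}^\top\mu+\xi_{ir}-\Gamma_{ir}^\top A_n\vartheta)+\frac12\vartheta^\top P_n\vartheta
$$

*has a minimizer. Any measurable choice $\widehat\vartheta$ of minimizer satisfies*

$$
\sqrt n(\widehat\vartheta-\vartheta^0)=(A_*^\top QA_*)^{-1}A_*^\top(S_n-Qc_n)+o_p(1). \tag{S2.2}
$$

*Proof.* Replacing $(\Gamma_{ir},A_n,\mu)$ by $(Q^{-1/2}\Gamma_{ir},Q^{1/2}A_n,Q^{1/2}\mu)$ changes neither the criterion nor the right side of (S2.2). We may therefore take $Q=I$.

By Assumption 1(iii), $\sum_r\mathbb E\Gamma_{1r}\Gamma_{1r}^\top$ is positive definite. By the law of large numbers, the rows $\Gamma_{ir}$ span $\mathbb R^D$ with probability tending to one. We work on the event that they do and that $A_n$ has full column rank. There the criterion is continuous and coercive, so it has a minimizer.

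In terms of $\delta=\sqrt n(\vartheta-\vartheta^0)$, the criterion multiplied by $n$ is

$$
F_n(A_n\delta+c_n)-S_n^\top(A_n\delta+c_n)+\tfrac12(\delta+\sqrt n\vartheta^0)^\top P_n(\delta+\sqrt n\vartheta^0).
$$

Put $\widehat\delta=\sqrt n(\widehat\vartheta-\vartheta^0)$ and $x_n=A_n\widehat\delta+c_n$. The first-order condition supplies a subgradient $y$ of $F_n$ at $x_n$ with

$$
A_n^\top(y-S_n)+P_n(\widehat\delta+\sqrt n\vartheta^0)=0. \tag{S2.3}
$$

For $\alpha_n>0$ this is ordinary differentiation. For $\alpha_n=0$ it uses the rules $\partial(F+G)=\partial F+\partial G$ and $\partial(F\circ A)(\delta)=A^\top\partial F(A\delta)$, valid for finite convex $F,G$ and linear $A$ (Rockafellar, 1970, Theorems 23.8 and 23.9).

Now replace $F_n(z)$ by $\|z\|^2/2$. The resulting least-squares problem has the solution

$$
\widetilde\delta=(A_n^\top A_n+P_n)^{-1}\{A_n^\top(S_n-c_n)-\sqrt nP_n\vartheta^0\}=(A_*^\top A_*)^{-1}A_*^\top(S_n-c_n)+o_p(1).
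$$

Its fit $w_n=A_n\widetilde\delta+c_n$ is $O_p(1)$ and satisfies

$$
A_n^\top(w_n-S_n)+P_n(\widetilde\delta+\sqrt n\vartheta^0)=0. \tag{S2.4}
$$

Subtract (S2.4) from (S2.3) and multiply by $(\widehat\delta-\widetilde\delta)^\top$ to get

$$
(x_n-w_n)^\top(y-w_n)=-(\widehat\delta-\widetilde\delta)^\top P_n(\widehat\delta-\widetilde\delta)\le0.
$$

This is condition (b) of Lemma S2.1. Condition (a) follows by adding the subgradient inequalities $F_n(z)-F_n(x_n)\ge y^\top(z-x_n)$ and $F_n(x_n)-F_n(z)\ge T_n(z)^\top(x_n-z)$. Lemma S2.2 gives $T_n(z)\to_pz$.

Hence $A_n(\widehat\delta-\widetilde\delta)=x_n-w_n\to_p0$. Since $A_n\to_pA_*$ and $A_*$ has full column rank, $\widehat\delta-\widetilde\delta\to_p0$. This proves (S2.2). ∎

**Proof of Theorem 3.1.** For Stage 1, apply Proposition S2.1 with $\xi=\zeta$, $\mu=\vartheta^0=\Theta$ and $A_n=I$, without penalty or smoothing. It gives

$$
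\sqrt n(\widehat\Theta-\Theta)=Q_\zeta^{-1}S_n^\zeta+o_p(1).
$$

For Stage 2, take $\xi=\nu$, $\mu=\Xi$, $\vartheta^0=\theta^0$ and $A_n=A(\widehat\Theta)\to_pA$. By Assumption 1(iv) and (3.4),

$$
c_n=\sqrt n\{A(\widehat\Theta)-A(\Theta)\}\theta^0=BQ_\zeta^{-1}S_n^\zeta+o_p(1)=O_p(1).
$$

The proposition therefore gives

$$
\sqrt n(\widehat\theta-\theta^0)=(A^\top Q_\nu A)^{-1}A^\top\big(S_n^\nu-Q_\nu BQ_\zeta^{-1}S_n^\zeta\big)+o_p(1)=J\,n^{-1/2}\sum_iZ_i+o_p(1).
$$

The $Z_i$ are i.i.d., centered and square integrable. The multivariate central limit theorem and Slutsky's lemma finish the proof. ∎

**Proof of Corollary 3.1.** The map from $\theta$ to the pair of surfaces is linear from a finite-dimensional space into $C([0,1]^2)^2$. It is thus continuous, and the continuous mapping theorem applies. ∎

**Remark S2.1 (Other first stages).** The proposition treats the stages separately, so they need not share the same rows. Stage 1 may omit the intercept, or regress the lag scores instead of the grid values. Its own rows and errors then enter Assumption 1, $Q_\zeta$ and the second half of $Z_i$. Stage 1 may also be penalized and smoothed at the rates in Assumption 1(v).

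**Remark S2.2 (Refining grids).** As in FBB's proof, the grids have been held fixed. To let them depend on $n$, divide both criteria by $R$ and read each sum over $r$ as an average. Suppose that $C$ and $\max_r\mathbb E\|\Gamma_{ir}\|^3$ stay bounded. Suppose also that $\theta^0$, $\Theta$, $A(\cdot)$, $Q_\nu$, $Q_\zeta$ and $\mathbb E(Z_1Z_1^\top)$ converge, with the rank conditions holding in the limit. The two bounds in Lemma S2.2 then do not depend on $R$, and $\mathbb E\|Z_1\|^3$ stays bounded. The same proof applies, with Lyapunov's central limit theorem in the last step.
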